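\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\T}{{\mathrm T}}
\newcommand{\RR}{\boldsymbol{\rho}_{\mathbf{ss}}}

\begin{document}

\title{Fundamental Limits on the Harm of Added Links\\ in Second-Order Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a first-order consensus network driven by white noise with identity covariance, adding links lowers or preserves the variance of every relative output. We ask for which outputs this remains true, and how badly it can fail, when the agents are double integrators that use one weighted undirected graph for both relative position and relative velocity feedback. For $n\ge4$ agents, the dispersion around the average is, up to scale, the only quadratic measure of relative position that added links can never increase. Our main result determines, for every output graph and up to absolute constants, the largest factor by which adding or strengthening links can raise the position variance, the worst case being taken over all connected weighted networks. The factor is given by a formula in the degree sequence and the effective conductances of the output graph. Its order is always reached by one new link that closes a weighted path into a ring. For connected, regular, unweighted output graphs it has the order of the square root of the Laplacian condition number. We also find the exact worst cases: $2\lfloor n^2/4\rfloor/n$ over all output graphs, and $1/\sin^2(\pi/n)$ over all relative position outputs.
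\end{abstract}

\section{Introduction}

The design of consensus networks is usually posed as a contest between performance and the cost of communication. This presumes that a link, once paid for, does no harm. For first-order networks the presumption is Rayleigh's monotonicity law, and it holds whichever differences between states are measured. For vehicle formations, whose dynamics are of second order, it depends on what is measured. This paper quantifies that dependence.

The steady state variance of first- and second-order consensus networks was analyzed on tori in \cite{Bamieh}. Siami and Motee \cite{SM} treat general coupling graphs and describe the measured quantity by a second graph, the \emph{output graph}. Three of their four second-order measures are evidently monotone in the coupling graph for every output. The fourth is the position variance of their Type 2 network, which involves the square of the Laplacian pseudo-inverse. Theorem 16 of \cite{SM} states that it is monotone for the centering output. The statement is correct, but its proof passes through the assertion that the squared pseudo-inverses of a graph and of a spanning subgraph are ordered. That assertion would give monotonicity for every output, and it is false in general. We ask what is true in its place, for each output graph.

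When the output graph is one edge, the Type 2 position variance is proportional to a squared biharmonic distance \cite{Lipman,Yi}; this distance is compared with effective resistance in \cite{Black}. Harmful links are familiar from Braess's paradox in traffic \cite{Braess}. They also occur in mechanical and electrical networks \cite{Cohen}, in synchronization \cite{Witthaut}, and for Kemeny's constant \cite{Kirkland,Bodirsky}. Those works concern other quantities. The closest general bound that we know is the Kantorovich-type inequality of \cite{Fujii}: if $0\prec A\preceq B$ and $A$ has condition number $\kappa$, then $A^2\preceq\frac{(\kappa+1)^2}{4\kappa}B^2$. It bounds the harm in terms of the condition number of the coupling Laplacian, which is unbounded over weighted graphs of a given size, and it does not distinguish between outputs.

Our first contribution, in Subsection \ref{sec:universal}, consists of exact limits that do not depend on the coupling weights. We show that only the centering output is monotone, and we find the best constant with which the squared pseudo-inverses are ordered.

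Our second and main contribution, in Subsection \ref{sec:structure}, is a graph parameter that equals the worst harm for each individual output graph, up to absolute constants. We evaluate its order for the standard graph families. Section \ref{sec:applications} interprets the results for vehicle formations.

\begin{remark}
Proofs are collected in the appendix. Besides standard matrix analysis \cite{Bhatia,HJ}, they borrow the level-set truncation method from the theory of Sobolev inequalities \cite{Mazya,BCLS}.
\end{remark}

\section{Mathematical Notations}

{\it Matrix Theory:} The standard basis vectors of $\R^n$ are $\ee_i$, the vector of ones is $\one$, and $\one_A$ is the indicator of a set $A$. The centering matrix is $M_n=I-\frac1n\one\one^\T$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dag$ for the Moore--Penrose pseudo-inverse, and $\preceq$ for the semidefinite order. Constants hidden in $\Theta(\cdot)$ are absolute.

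{\it Graph Theory:} Graphs are undirected, have nonnegative weights, and have node set $\{1,\dots,n\}$ with $n\ge3$. A pair of weight zero is not an edge. For $e=\{i,j\}$ let $b_e=\ee_i-\ee_j$, with either orientation. The Laplacian of $\G$ is $L_\G=\sum_e w_\G(e)b_eb_e^\T$, and $\lambda_2(\G)$ is its second smallest eigenvalue. Degrees are weighted degrees. The set of connected graphs is $\mathbb G_n$. We write $\F\le\G$ if $w_\F(e)\le w_\G(e)$ for every pair $e$, that is, if $\G$ arises from $\F$ by adding or strengthening links.

\section{Second-Order Consensus Networks and their Braess Factors}

The Type 2 network of \cite{SM} with coupling graph $\G\in\mathbb G_n$ and gain $\beta>0$ is
\[
\dot x=v,\qquad \dot v=-L_\G x-\beta L_\G v+\xi,\qquad y=Cx,
\]
where $\xi$ is white noise with identity covariance. An \emph{output matrix} is any $C\ne0$ with $C\one=0$. By diagonalizing $L_\G$, as in \cite[Th.~2]{SM}, one obtains
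\begin{equation}\label{eq:rho}
\RR(\G;C):=\lim_{t\to\infty}\mathbb E\|y(t)\|^2=\frac1{2\beta}\Tr\big(C^\T C\,(L_\G^\dag)^2\big).
\end{equation}
If $C^\T C=L_\Q$, then $\Q$ is the \emph{output graph}, and \eqref{eq:rho} is the steady state mean of $\sum_{\{i,j\}}w_\Q(\{i,j\})(x_i-x_j)^2$. An output graph has at least one edge, but it need not be connected or related to $\G$.

\begin{definition}
The \emph{Braess factor} of an output matrix $C$ is
\[
\BB(C)=\sup\left\{\frac{\RR(\G;C)}{\RR(\F;C)}~:~\F,\G\in\mathbb G_n,\ \F\le\G\right\}.
\]
We write $\BB(\Q)$ when $C^\T C=L_\Q$.
\end{definition}

The Braess factor is at least one and does not depend on $\beta$. It equals one exactly when links never harm the output. Velocity outputs are always monotone, so upper bounds on $\BB(C)$ also hold when a velocity variance is added to \eqref{eq:rho}.

\section{Fundamental Limits on the Braess Factor}

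\subsection{Universal Bounds and Scaling Laws}\label{sec:universal}

The first result shows that the monotonicity theorem of \cite{SM} extends to no other position output.

\begin{theorem}\label{thm:rigid}
Let $n\ge4$. Then $\BB(C)=1$ if and only if $C^\T C$ is a multiple of $M_n$. For every other output matrix there is a weighted star whose performance measure strictly increases when one new link of suitable weight is added.
\end{theorem}

For general positive definite matrices, even of size two, $A\preceq B$ implies no inequality $A^2\preceq\gamma B^2$ with a uniform $\gamma$. For nested graphs such an inequality holds, and its best constant can be computed.

\begin{theorem}\label{thm:universal}
If $\F,\G\in\mathbb G_n$ and $\F\le\G$, then
\begin{equation}\label{eq:square}
(L_\G^\dag)^2~\preceq~\frac1{\sin^2(\pi/n)}\,(L_\F^\dag)^2 .
\end{equation}
Moreover, over all output matrices and all output graphs, respectively,
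\begin{equation}\label{eq:sup}
\sup_C\BB(C)=\frac1{\sin^2(\pi/n)},\qquad\qquad
\max_\Q\BB(\Q)=\frac2n\Big\lfloor\frac{n^2}4\Big\rfloor .
\end{equation}
The maximum is attained when $\Q$ has a single edge. For infinitely many $n$, the two orders $n^2$ and $n$ are reached with unweighted $\F$ and $\G$.
\end{theorem}

Outputs that are close to the centering output are close to monotone.

\begin{theorem}\label{thm:kappa}
Suppose that $C^\T C$ has rank $n-1$, and let $\kappa$ be the ratio of its largest and smallest nonzero eigenvalues. Then
\[
\BB(C)~\le~\frac12\Big(\sqrt\kappa+\frac1{\sqrt\kappa}\Big).
\]
\end{theorem}

\subsection{Matching Bounds from the Structure of the Output Graph}\label{sec:structure}

The preceding bounds do not determine the order of $\BB(\Q)$. For instance, if $\Q$ is a clique together with one isolated node, they only give $\BB(\Q)\le n/2$, whereas the factor turns out to be bounded. The correct order is found by comparing the degrees of $\Q$ with its bottlenecks.

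Label the nodes so that the degrees in $\Q$ satisfy $d_1\ge\dots\ge d_n$, and put $D_k=d_1+\dots+d_k$. The effective conductance between disjoint nonempty node sets $S$ and $T$ is
\[
c_\Q(S,T)=\min\big\{u^\T L_\Q u~:~u=1\text{ on }S,\ u=0\text{ on }T\big\}.
\]

\begin{definition}
A \emph{split} is a pair $(S,T)$ of disjoint nonempty node sets with
\[
n-|S|-|T|~\le~|S|~\le~|T|.
\]
The \emph{imbalance} of an output graph $\Q$ is
\begin{equation}\label{eq:tau}
\tau(\Q)=\max_{(S,T)\text{ split}}\ \max_{1\le k\le n}\ \min\left\{\frac{|S|}{k},\ \frac{D_k}{c_\Q(S,T)}\right\},
\end{equation}
with the convention $D_k/0=\infty$.
\end{definition}

Taking $k=|S|=1$ and $T$ the complement of $S$ shows that $\tau(\Q)\ge1$. The imbalance is large when a few nodes carry much more output weight than the separation between two much larger groups.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that every output graph $\Q$, weighted or not and connected or not, satisfies
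\[
c_1\,\tau(\Q)~\le~\BB(\Q)~\le~c_2\,\tau(\Q).
\]
A ratio of at least $c_1\tau(\Q)$ is achieved by a weighted path $\F$ and a ring $\G$ obtained from it by adding one link between its end nodes.
\end{theorem}

The proof gives $c_1=1/40000$ and $c_2=3\cdot10^{10}$; we have not tried to optimize them. For unweighted output graphs with comparable degrees, the imbalance reduces to a spectral quantity.

\begin{corollary}\label{cor:spectral}
If $\Q$ is connected and unweighted, then
\[
\frac{c_1}{89}\sqrt{\frac{d_n}{\lambda_2(\Q)}}~\le~\BB(\Q)~\le~\sqrt{\frac{2d_1}{\lambda_2(\Q)}} .
\]
In particular, $\BB(\Q)=\Theta(\sqrt\kappa)$ if $\Q$ is also regular.
\end{corollary}

\begin{corollary}\label{cor:table}
The Braess factors of the standard unweighted output graphs are as listed in Table \ref{table}.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|}
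\hline
Output graph on $n$ nodes & Braess factor\\
\hline\hline
Complete & $1$\\ \hline
Star & $\Theta(\sqrt n)$\\ \hline
Complete bipartite, with parts of sizes $n_1\le n_2$ & $\Theta(\sqrt{n_2/n_1})$\\ \hline
Path or cycle & $\Theta(n)$\\ \hline
Torus $\mathbb Z_N^r$, $N\ge3$ & $\Theta(\sqrt r\,N)$\\ \hline
Clique together with $h\le n-2$ isolated nodes & $\Theta(1+h)$\\ \hline
\end{tabular}
\caption{Worst-case growth of the position variance over weighted coupling graphs.}\label{table}
\end{table}

\subsection{Interpretation of the Bounds}

The extremal network explains formula \eqref{eq:tau}. It has a slow motion in which $S$ swings against $T$, and the output hardly registers this motion because $c_\Q(S,T)$ is small. At most $k$ closely watched nodes hang loosely from one of the two groups. Their own fluctuations are cheap because there are few of them. The new link ties them to the other group. They are now pulled away from their neighbors in $\Q$, and the slow motion becomes visible. The upper bound in Theorem \ref{thm:main} says that no other mechanism, with any number of links, is worse by more than a constant factor.

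\begin{remark}
That one link suffices is special to output graphs. If $\G$ is $\F$ plus a link $e$ of weight $w$, then $L_\F L_\G^\dag=M_n-wb_eb_e^\T L_\G^\dag$. By \eqref{eq:resistance} below and $w\,b_e^\T L_\G^\dag b_e\le1$, this matrix has norm at most $1+\sqrt{n/2}$. By \eqref{eq:norm}, one link therefore raises the variance of any output by a factor $O(n)$, while many links can raise it by a factor of order $n^2$.
\end{remark}

\section{Interpretations for Vehicle Formations}\label{sec:applications}

\subsection{Spacing Errors in a Platoon}

The sum of the squared spacing errors of a platoon corresponds to the unweighted path $\Q$. Let $\F$ be the same path with one weak link: $\{1,2\}$ has weight $1/n$. Let $\G$ add a unit link between the first and the last vehicle. The potentials \eqref{eq:ring} in the appendix give
\[
2\beta\RR(\F;C)\le\frac{(n-1)(7n+1)}6,\qquad
2\beta\RR(\G;C)\ge\frac{n(n-1)(n-2)}{48},
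\]
where the second bound counts only the first spacing. The new link lowers the dispersion around the average, yet it raises the spacing variance from order $n^2$ to order $n^3$.

Some mismatch between the gains and the output weights is needed for this effect. If $\F\le\Q\le\G$, then
\[
\Tr\big(L_\Q(L_\G^\dag)^2\big)\le\Tr(L_\G^\dag)\le\Tr(L_\F^\dag)\le\Tr\big(L_\Q(L_\F^\dag)^2\big).
\]

\subsection{Coherence of Part of a Formation}

Suppose that $h$ vehicles serve only as relays, and that the objective is the dispersion of the others around their own average. This is the last row of Table \ref{table}. The worst harm has order $1+h$, regardless of the size of the formation. Leaving a fixed number of vehicles out of the objective destroys exact monotonicity, but preserves it up to a constant factor.

\section{Discussion and Conclusion}

For Type 2 networks, the rule that more links give better performance is a property of the output. It holds exactly for the centering output alone when $n\ge4$. It holds up to a bounded factor precisely for the families of output graphs with bounded imbalance. Theorem \ref{thm:main} determines this factor only up to constants, and its lower bound uses weighted coupling graphs. We have not determined the Braess factor of each output graph when the coupling graphs must be unweighted, although all our upper bounds apply to that case.

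\section{Appendix}

\section*{Definitions and Preliminary Facts}

Throughout, $H=C^\T C$ and $\Phi(\G)=\Tr(H(L_\G^\dag)^2)=2\beta\RR(\G;C)$. For connected $\F\le\G$ we write $X=L_\G^\dag$ and $Y=L_\F^\dag$, so that $0\preceq X\preceq Y$. For an output graph we put $q_e=w_\Q(e)$ and $q(u)=u^\T L_\Q u$. Then
\begin{equation}\label{eq:edges}
\Phi(\G)=\sum_e q_e\|Xb_e\|^2 .
\end{equation}

The vector $Xb_e$ is the zero-mean potential of a unit current between the ends of $e$. By the maximum principle its extreme values are taken at those ends. They differ by the effective resistance $r_\G(e)=b_e^\T Xb_e\le r_\F(e)$. Hence
\begin{equation}\label{eq:resistance}
\frac12\,r_\G(e)^2~\le~\|Xb_e\|^2~\le~\frac1n\Big\lfloor\frac{n^2}4\Big\rfloor r_\G(e)^2 .
\end{equation}
The upper bound holds because the convex function $\|M_nu\|^2$ attains its maximum over $[0,1]^n$ at a vertex.

For $Z\succeq0$ let $\Psi(Z)=\Tr(H^{1/2}ZH^{1/2}Z)=\|H^{1/4}ZH^{1/4}\|_F^2$. In an orthonormal eigenbasis of $H$ with eigenvalues $\nu_a$,
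\begin{equation}\label{eq:means}
\Tr(HZ^2)=\sum_{a,b}\frac{\nu_a+\nu_b}2Z_{ab}^2,\qquad \Psi(Z)=\sum_{a,b}\sqrt{\nu_a\nu_b}\,Z_{ab}^2 .
\end{equation}
The Frobenius norm is monotone on the semidefinite cone, so
\begin{equation}\label{eq:proxy}
\Psi(X)\le\Psi(Y)\le\Phi(\F).
\end{equation}

\section*{Proof of Theorem \ref{thm:rigid}}

If $H$ is a multiple of $M_n$, then $\Phi(\G)=\Psi(X)$, and \eqref{eq:proxy} gives $\BB(C)=1$.

Otherwise, since $H$ is symmetric with zero row sums, its off-diagonal entries are not all equal. So there are distinct nodes $o,i,j$ with $H_{oi}\ne H_{oj}$. Let $\F$ be a star centered at a fourth node $l$, in which leaf $h$ has weight $1/r_h$. With $m_h=M_n\ee_h$ we have $Y=\sum_{h\ne l}r_hm_hm_h^\T$, as multiplication by $L_\F$ confirms. Add the link $\{i,j\}$ with weight $t$. At $t=0$ the derivative of the pseudo-inverse is $-zz^\T$, where $z=Y(\ee_i-\ee_j)=r_im_i-r_jm_j$. The derivative of $\Phi$ is therefore
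\[
-2z^\T HYz=-2\sum_{h\ne l}r_h\,z_h\,(Hz)_h .
\]
Take $r_j=1$ and $r_i=1+\eta$, where $\eta$ is small and has the sign of $H_{oi}-H_{oj}$. Then $z_o=-\eta/n$ and $(Hz)_o=(1+\eta)H_{oi}-H_{oj}$ have opposite signs. Since $z$ does not depend on $r_o$, the derivative is positive for large $r_o$. \qed

\section*{Proof of Theorem \ref{thm:universal}}

For $c\perp\one$ we have $Xc=XL_\F Yc$, and $Yc$ ranges over $\one^\perp$. By transposition,
\begin{equation}\label{eq:norm}
\max_{0\ne c\perp\one}\frac{\|Xc\|}{\|Yc\|}=\|XL_\F\|=\|L_\F X\|=\max_{0\ne x\perp\one}\frac{\|L_\F x\|}{\|L_\G x\|}.
\end{equation}

{\bf Arbitrary outputs.} Fix $x$ and order the nodes so that $x_1\ge\dots\ge x_n$. Put $p=L_\F x$ and $p'=(L_\G-L_\F)x$. Let $f,f'\in\R^{n-1}$ be their vectors of partial sums. Then
\[
f_k=\sum_{i\le k<j}w_\F(\{i,j\})(x_i-x_j)\ge0,
\]
and $f'_k\ge0$ because $L_\G-L_\F$ is also a Laplacian. Let $N$ be the adjacency matrix of the path on $n-1$ nodes and let $U=2I-N$. Since $p$ and $p'$ have zero sum,
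\[
\|p\|^2=f^\T Uf,\qquad \|p'\|^2=f'^\T Uf',\qquad p^\T p'=f^\T Uf' .
\]
We argue as for Wielandt's inequality \cite{HJ}. Put $\theta=\cos(\pi/n)$. Every eigenvalue $\mu$ of $U$ lies in $[2-2\theta,2+2\theta]$, and so satisfies $|\mu-2(1-\theta^2)|\le\theta\mu$. The Cauchy--Schwarz inequality in the eigenbasis of $U$ gives
\[
p^\T p'\ge2(1-\theta^2)f^\T f'-\theta\|p\|\|p'\|\ge-\theta\|p\|\|p'\| .
\]
Thus $\|L_\G x\|^2=\|p+p'\|^2\ge(1-\theta^2)\|p\|^2$. With \eqref{eq:norm} this proves \eqref{eq:square}, and hence $\BB(C)\le1/\sin^2(\pi/n)$.

For sharpness, write the vector $(\sin(k\pi/n))_{k=1}^{n-1}$ as $\phi+\phi'$, where $\phi$ is supported on odd indices and $\phi'$ on even ones. Then $N\phi=2\theta\phi'$ and $N\phi'=2\theta\phi$, which implies $\|\phi\|=\|\phi'\|$. Let $\G$ be the unweighted path, let $\F_0$ consist of its edges $\{k,k+1\}$ with $k$ odd, and choose $x$ with $x_k-x_{k+1}=\phi_k+\theta\phi'_k$. Then
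\[
\|L_{\F_0}x\|^2=2\|\phi\|^2,\qquad \|L_\G x\|^2=2(1-\theta^2)\|\phi\|^2 .
\]
Make $\F_0$ connected by giving weight $\epsilon$ to the other edges of the path. Letting $\epsilon\to0$ in \eqref{eq:norm} proves the first identity in \eqref{eq:sup}.

{\bf Output graphs.} Apply the upper bound in \eqref{eq:resistance} to $\G$ and the lower bound to $\F$. Since $r_\G\le r_\F$, formula \eqref{eq:edges} gives $\BB(\Q)\le\frac2n\lfloor n^2/4\rfloor$.

Now let $\Q$ be the unit edge $\{1,2\}$. Let $\F$ contain this unit edge and join every other node to both $1$ and $2$ with weight $\epsilon$. By symmetry the other nodes have potential zero, so $\Phi(\F)\to1/2$ as $\epsilon\to0$. Form $\G$ by raising to one the weights from $\lfloor n/2\rfloor-1$ of the other nodes to node $1$, and from the rest to node $2$. In the limit the potential takes two values at distance one, on $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ nodes. So $\Phi(\G)\to\lfloor n^2/4\rfloor/n$.

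{\bf Unweighted coupling graphs.} Let $n=9m$ and let $\F$ be the unweighted path. Form $\G$ by closing each of the $m$ consecutive disjoint triples in its middle third into a triangle. Choose $x$ so that $L_\G x$ equals $1$, $0$ and $-1$ on the three thirds. A current $3m$ crosses each triangle, of which $2m$ uses the new link. Hence $\|L_\F x\|^2/\|L_\G x\|^2=(6m+8m^3)/(6m)$, which has order $n^2$.

Next let $n=2m+4$. Let $\F$ be the tree with adjacent nodes $a,a'$, with $m$ leaves at each of them, and with two further leaves $i,j$ at $a$. Let $\Q$ be the unit edge $\{i,j\}$, so that $\Phi(\F)=2$. After the link $\{i,a'\}$ is added, the potentials of $a$ and $a'$ differ by $1/3$. Each of these potentials is shared by $m+1$ nodes, so $\Phi(\G)\ge(m+1)/18$. \qed

\section*{Proof of Theorem \ref{thm:kappa}}

Since $X\one=0$, only nonzero eigenvalues of $H$ contribute to \eqref{eq:means} for $Z=X$. For these, $\nu_a+\nu_b\le(\sqrt\kappa+1/\sqrt\kappa)\sqrt{\nu_a\nu_b}$. The claim follows from \eqref{eq:proxy}. \qed

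\section*{Proof of Theorem \ref{thm:main}}

Write $\tau=\tau(\Q)$.

\subsection*{The lower bound}

If $\tau<1024$, any path closed by a sufficiently weak link gives a ratio close to one, which exceeds $\tau/40000$. So assume that $\tau\ge1024$.

{\bf Paths and rings.} Given $p\in\R^n$ with distinct entries, let $\F$ be the path that visits the nodes in increasing order of $p$, with each link weight the reciprocal of the gap in $p$. Let $\G$ add a unit link between the two ends, and put $\ell=1+\max p-\min p$. For $p_i<p_j$, a unit current from $j$ to $i$ produces at node $h$, up to an additive constant, the potential
\begin{equation}\label{eq:ring}
z^\F_h=\min\{p_j,\max\{p_i,p_h\}\},\qquad\quad
z^\G_h=z^\F_h-\frac{p_j-p_i}{\ell}\,p_h
\end{equation}
in the path and in the ring, respectively. By \eqref{eq:edges}, $\Phi(\F)$ and $\Phi(\G)$ extend continuously to vectors $p$ with ties. We construct such a vector and perturb it at the end.

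{\bf Choice of $p$.} Let $(S,T)$ and $k$ attain \eqref{eq:tau}, and put $s=|S|$. Then $k\le s/\tau$. There is $u\in[0,1]^n$ with $u=1$ on $S$, $u=0$ on $T$, and $q(u)\le D_k/\tau$.

Divide the nodes $1,\dots,k$ according to whether $u_i\le1/2$ or $u_i>1/2$. One class, call it $A'$, has total degree at least $D_k/2$. Put $g=(2u-1)_+$ if $A'$ is the first class, and $g=(1-2u)_+$ if it is the second. Then $g\in[0,1]^n$ vanishes on $A'$ and satisfies $q(g)\le4q(u)$. It equals $0$ on one of the sets $S,T$ and $1$ on the other.

A uniformly random subset of $A'$ cuts each edge that meets $A'$ with probability $1/2$. So some $A\subseteq A'$ has cut weight $\gamma:=q(\one_A)\ge D_k/8>0$. In particular,
\begin{equation}\label{eq:qg}
q(g)\le32\gamma/\tau .
\end{equation}
Set $p=g-\one_A$, so that $\ell=3$.

{\bf The path.} If $i,j\notin A$, the potential $z^\F$ is a truncation of $g$ with range $|g_i-g_j|$. It is constant on $T$, which omits at most $2s$ nodes. Hence $\|M_nz^\F\|^2\le2s(g_i-g_j)^2$. If $i\in A$ and $j\notin A$, then $g_i=0$ and $z^\F=\min\{g,g_j\}-\one_A$, so $\|M_nz^\F\|^2\le2k+4s(g_i-g_j)^2$. Pairs inside $A$ contribute nothing. Using \eqref{eq:qg},
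\[
0<\Phi(\F)\le2k\gamma+4s\,q(g)\le130\,s\gamma/\tau .
\]

{\bf The ring.} Consider the edges $\{i,j\}$ of $\Q$ with $i\in A$ and $j\notin A$. Those with $g_j>1/4$ have total weight at most $16q(g)\le\gamma/2$. For each of the others, $z^\G_h=0$ where $p_h=0$, and $z^\G_h=(2g_j-1)/3\le-1/6$ where $p_h=1$. Each of these two sets has at least $s-k\ge s/2$ nodes. So $\|M_nz^\G\|^2\ge s/144$, and
\[
\Phi(\G)\ge s\gamma/288 .
\]
The ratio $\Phi(\G)/\Phi(\F)$ is at least $\tau/37440$. It stays above $\tau/40000$ after a small perturbation of $p$ that removes the ties.

\subsection*{The upper bound}

We cut each potential in \eqref{eq:edges} into layers and estimate three kinds of layers separately. An \emph{$s$-layer} is a vector $u\in[0,1]^n$ that equals $1$ on at least $s$ nodes and is nonzero on at most $\min\{2s,n/2\}$ nodes.

\begin{lemma}\label{lem:layers}
To every $z\perp\one$ one can assign finitely many triples $(s,\delta,u)$, where $s$ is a power of two that occurs at most twice, $\delta>0$, and $u$ is an $s$-layer, such that:
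\begin{enumerate}
\item[(a)] $\|z\|^2\le12\sum s\delta^2$;
\item[(b)] $\sum\delta=\max z-\min z$;
\item[(c)] for every Laplacian $K$ we have $\sum\delta^2u^\T Ku\le z^\T Kz$, and each triple satisfies $\delta\,u^\T Ku\le|u^\T Kz|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ be a median of $z$ and put $f=(z-m\one)_+$. Let $f^\downarrow_j$ be the $j$th largest entry of $f$, taken as zero for $j>n$. It vanishes for $j>n/2$. For $s=1,2,4,\dots$ put $\delta_s=f^\downarrow_s-f^\downarrow_{2s}$. When $\delta_s>0$, the vector
\[
u_s=\min\{1,(f-f^\downarrow_{2s})_+/\delta_s\}
\]
is an $s$-layer. We have $f=\sum\delta_su_s$ and $\sum\delta_s=\max z-m$. Since $u_s^\T u_t\le2\min\{s,t\}$,
\[
\|f\|^2\le2\sum_{s,t}(\sqrt s\,\delta_s)(\sqrt t\,\delta_t)\sqrt{\frac{\min\{s,t\}}{\max\{s,t\}}}
\le2\sum_{j\in\mathbb Z}2^{-|j|/2}\sum_ss\delta_s^2\le12\sum_ss\delta_s^2 .
\]
Treat $(m\one-z)_+$ in the same way and collect both families. This gives (b), and it gives (a) because $\|z\|\le\|z-m\one\|$.

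We have written $z-m\one=\sum\pm\delta u$, where each signed term is a nondecreasing function of $z$ applied entrywise. Any two such terms have a nonnegative inner product with respect to a Laplacian. This proves (c).
\end{proof}

For $\lambda>0$ define
\[
R_\lambda=\lambda(L_\Q+\lambda I)^{-1},\qquad K_\lambda=I-R_\lambda=L_\Q(L_\Q+\lambda I)^{-1}.
\]
The matrix $R_\lambda$ is symmetric and doubly stochastic, so $K_\lambda$ is a Laplacian. Diagonalizing $L_\Q$ shows that $K_\lambda$ is nonincreasing in $\lambda$ and that
\begin{equation}\label{eq:K}
u^\T K_\lambda u=\min_{g\in\R^n}\big\{q(g)/\lambda+\|g-u\|^2\big\}.
\end{equation}
For $4\tau\le s\le n/2$ put
\begin{equation}\label{eq:ks}
k_s=\Big\lfloor\frac s{4\tau}\Big\rfloor\ge\frac s{8\tau},\qquad\quad
\Lambda_s=\frac{D_{k_s}}{\tau s}\ge\frac{d_{k_s}}{8\tau^2}.
\end{equation}
Note that $\Lambda_s>0$. The next lemma is the only step of the upper bound that uses the definition of $\tau$.

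\begin{lemma}\label{lem:visible}
If $s\ge4\tau$, then every $s$-layer $u$ satisfies $u^\T K_{\Lambda_s}u\ge s/81$.
\end{lemma}

\begin{proof}
Otherwise \eqref{eq:K} provides $g$ with $q(g)<\Lambda_ss/81$ and $\|g-u\|^2<s/81$. Fewer than $s/2$ nodes then have $|g_i-u_i|>1/3$. The vector $u$ has at least $s$ ones, at least $n/2\ge s$ zeros, and at most $s$ other entries. So $g\ge2/3$ on at least $s/2$ nodes, $g\le1/3$ on at least $s/2$ nodes, and at most $3s/2$ entries of $g$ lie in $(1/3,2/3)$.

One of the three open thirds of this interval contains at most $s/2$ entries. The nodes on its two sides form a split $(S,T)$ with $|S|\ge s/2>\tau k_s$. Truncating $g$ to that subinterval, of length $1/9$, and rescaling gives $c_\Q(S,T)\le81q(g)<D_{k_s}/\tau$. Both ratios in \eqref{eq:tau} then exceed $\tau$, a contradiction.
\end{proof}

Fix connected $\F\le\G$, and apply Lemma \ref{lem:layers} to $z_e=Xb_e$ for each edge $e$ of $\Q$. By \eqref{eq:edges} and part (a),
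\begin{equation}\label{eq:three}
\Phi(\G)\le12\sum_eq_e\sum_{(s,\delta,u)\text{ of }z_e}s\delta^2=12(\Sigma_1+\Sigma_2+\Sigma_3).
\end{equation}
Here $\Sigma_1$ contains the terms with $s<4\tau$. Of the remaining terms, $\Sigma_2$ contains those in which $e$ avoids $\{1,\dots,k_s\}$, and $\Sigma_3$ those in which $e$ meets this set.

{\bf Small layers.} By Lemma \ref{lem:layers}(b), the inequality $r_\G\le r_\F$, and \eqref{eq:resistance} for $\F$,
\begin{equation}\label{eq:S1}
\Sigma_1\le4\tau\sum_eq_e\,r_\G(e)^2\le8\tau\,\Phi(\F).
\end{equation}

{\bf Edges between nodes of low degree.} For $e=\{i,j\}$ let $\mu_e=\max\{d_i,d_j\}/(8\tau^2)$. In each term of $\Sigma_2$ we have $\mu_e\le\Lambda_s$ by \eqref{eq:ks}, so Lemma \ref{lem:visible} gives $s\le81\,u^\T K_{\mu_e}u$. Let $(\nu_a,\varphi_a)$ be orthonormal eigenpairs of $L_\Q$. By Lemma \ref{lem:layers}(c),
\[
\Sigma_2\le81\sum_eq_e\,z_e^\T K_{\mu_e}z_e=81\sum_a(X\varphi_a)^\T L_a(X\varphi_a),
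\qquad L_a:=\sum_e\frac{q_e\nu_a}{\nu_a+\mu_e}\,b_eb_e^\T .
\]
The Laplacian $L_a$ satisfies $L_a\preceq L_\Q$. Its degrees are at most $8\tau^2\nu_a$, so $\|L_a\|\le16\tau^2\nu_a$. Since the square root is operator monotone \cite{Bhatia},
\[
L_a\preceq\|L_a\|^{1/2}L_a^{1/2}\preceq4\tau\sqrt{\nu_a}\,L_\Q^{1/2}.
\]
Summing over $a$ and using \eqref{eq:proxy}, we get
\begin{equation}\label{eq:S2}
\Sigma_2\le324\,\tau\,\Psi(X)\le324\,\tau\,\Phi(\F).
\end{equation}

{\bf Edges at nodes of high degree.} For each $s$ that occurs in $\Sigma_3$, choose among its terms a triple $(s,\delta_s,u_s)$ with the largest $\delta$. Put
\[
a_s=s\sqrt{\Lambda_s}\,\delta_s,\qquad \alpha=\sum_sa_s^2 .
\]
The edges that meet $\{1,\dots,k_s\}$ have total weight at most $D_{k_s}=\tau s\Lambda_s$, and each has at most two triples with this $s$. Hence
\begin{equation}\label{eq:S3}
\Sigma_3\le2\tau\alpha .
\end{equation}
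To bound $\alpha$, we test the inequality $X\preceq Y$ against the matrix
\[
Z=\sum_sa_s\frac{\sqrt{\Lambda_s}}s\,v_sv_s^\T\succeq0,\qquad v_s=K_{\Lambda_s}u_s .
\]

Let $e$ be the edge from which $u_s$ came. Lemma \ref{lem:layers}(c) with $K=L_\G$ gives $\delta_s\,u_s^\T L_\G u_s\le|u_s^\T b_e|\le1$. Since $v_s\perp\one$, the Cauchy--Schwarz inequality and Lemma \ref{lem:visible} give
\[
v_s^\T Xv_s\ge\frac{(v_s^\T u_s)^2}{u_s^\T L_\G u_s}\ge\delta_s\Big(\frac s{81}\Big)^2 .
\]
The range of $Z$ lies in that of $L_\Q$. Therefore
\begin{equation}\label{eq:test}
\frac{\alpha}{81^2}\le\Tr(ZX)\le\Tr(ZY)\le\|(L_\Q^\dag)^{1/2}Z\|_F\,\|L_\Q^{1/2}Y\|_F
=\sqrt{\Tr(ZL_\Q^\dag Z)\,\Phi(\F)} .
\end{equation}

It remains to show that different scales are nearly orthogonal. For every doubly stochastic matrix $B$ we have $0\le u_s^\T Bu_t\le2\min\{s,t\}$. We apply this to each term in
\begin{align*}
v_s^\T v_t&=u_s^\T(I-R_{\Lambda_s}-R_{\Lambda_t}+R_{\Lambda_s}R_{\Lambda_t})u_t,\\
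v_s^\T L_\Q^\dag v_t&=\Lambda_s^{-1}\,u_s^\T(R_{\Lambda_s}-R_{\Lambda_s}R_{\Lambda_t})u_t .
\end{align*}
Using also the symmetry of the second expression in $s$ and $t$, we obtain
\[
|v_s^\T v_t|\le4\min\{s,t\},\qquad |v_s^\T L_\Q^\dag v_t|\le\frac{2\min\{s,t\}}{\sqrt{\Lambda_s\Lambda_t}} .
\]
Since $s$ and $t$ run over powers of two,
\[
\Tr(ZL_\Q^\dag Z)=\sum_{s,t}a_sa_t\frac{\sqrt{\Lambda_s\Lambda_t}}{st}\,(v_s^\T L_\Q^\dag v_t)(v_s^\T v_t)
\le8\sum_{s,t}a_sa_t\frac{\min\{s,t\}}{\max\{s,t\}}\le24\alpha .
\]
Now \eqref{eq:test} gives $\alpha\le24\cdot81^4\,\Phi(\F)$. Substituting \eqref{eq:S1}, \eqref{eq:S2} and \eqref{eq:S3} in \eqref{eq:three} yields
\[
\Phi(\G)\le12\,(8+324+48\cdot81^4)\,\tau\,\Phi(\F)\le3\cdot10^{10}\,\tau\,\Phi(\F).
\]
This completes the proof. \qed

\section*{Proof of Corollary \ref{cor:spectral}}

The upper bound follows from Theorem \ref{thm:kappa} and $\|L_\Q\|\le2d_1$. For the lower bound put $d=d_n$. We claim that every $s$-layer satisfies
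\begin{equation}\label{eq:layerenergy}
q(u)\ge\frac{ds}{648\,\tau^2}.
\end{equation}
For $s\ge4\tau$ this follows from $q(u)\ge\Lambda_s\,u^\T K_{\Lambda_s}u$, Lemma \ref{lem:visible} and \eqref{eq:ks}. For $s<4\tau$ it suffices to show that $q(u)\ge d/(10s)$.

If $4s\le d$, a node with $u_i=1$ has at least $d/2$ neighbors at which $u$ vanishes, so $q(u)\ge d/2$. If $4s>d$, take a shortest path $i_0,\dots,i_m$ in $\Q$ from $\{u=1\}$ to $\{u=0\}$. The closed neighborhoods of the nodes $i_0,i_3,i_6,\dots$ with index at most $m-2$ are disjoint and lie in the support of $u$. So $(m-1)d/3\le2s$, which gives $m\le10s/d$. By the Cauchy--Schwarz inequality, $q(u)\ge1/m\ge d/(10s)$. This proves \eqref{eq:layerenergy}.

Apply Lemma \ref{lem:layers} to a unit eigenvector for $\lambda_2(\Q)$. Parts (a) and (c), with \eqref{eq:layerenergy}, give $\lambda_2(\Q)\ge d/(7776\,\tau^2)$. Since $7776<89^2$, the lower bound follows from Theorem \ref{thm:main}. For a regular graph, $d\le\|L_\Q\|\le2d$, so $\kappa=\Theta(d/\lambda_2(\Q))$. \qed

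\section*{Proof of Corollary \ref{cor:table}}

The complete graph has $\kappa=1$, so Theorem \ref{thm:kappa} applies. The path and the cycle have $\lambda_2=\Theta(n^{-2})$, and the torus has degree $2r$ and $\lambda_2=\Theta(N^{-2})$. These cases follow from Corollary \ref{cor:spectral}.

The complete bipartite graph, which includes the star, has $\kappa=n/n_1\le2n_2/n_1$. This gives the upper bound. For the lower bound, let $S$ consist of $s=\lfloor\sqrt{n_2/n_1}\rfloor$ nodes of the larger part, let $T$ be its complement, and take $k=1$. Then $\tau\ge\min\{s,n_2/(sn_1)\}=s$.

Finally, consider a clique with $h$ isolated nodes. If $h\ge1$, let $S$ consist of $\min\{h,\lfloor n/2\rfloor\}$ isolated nodes and let $T$ be its complement. Then $c_\Q(S,T)=0$, so $\tau\ge h/3$. Conversely, splits with $|S|\le2h$ contribute at most $2h$ to \eqref{eq:tau}. In any other split, at least half of $S$ and half of $T$ lie in the clique. Since $|T|\ge n/3$, this gives $c_\Q(S,T)\ge|S|n/12$. As $D_k\le kn$, the product of the two ratios in \eqref{eq:tau} is at most $12$. Hence
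\[
\max\{1,h/3\}\le\tau\le\max\{2h,\sqrt{12}\},
\]
and Theorem \ref{thm:main} applies. \qed

\end{document}
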